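\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cG}{\mathcal G}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Least Volume of the Active Region in Localized Stabilization of Transport PDEs with Steady Velocity Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small the active region of a localized damping feedback for the continuity equation can be when the gain, the \(L^2\) decay rate, and the overshoot are prescribed. The velocity field is steady and \(C^1\), the region may have any shape, and damping everywhere is assumed to meet the specification with a margin. We show that the infimal volume equals the volume of the stagnation set plus the value of a concave total-variation problem. If the overshoot is left free, the compression rate drops out of this formula, and the infimal volume is zero exactly when the flow has no absolutely continuous invariant probability measure. If the gain dominates the rate and the compression pointwise, we obtain a sharp explicit upper bound. For gradient-like Morse--Smale fields with interior equilibria, the infimal volume decays as a power of the overshoot. The exponent does not depend on the gain and is given in closed form by the eigenvalues at the equilibria and the heteroclinic connections. Two planar examples illustrate the results.
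\end{abstract}

\section{Introduction}
A damping term confined to a subregion stabilizes a hyperbolic partial differential equation (PDE) when the characteristics spend enough time there \cite{RT,BLR}. Kitsos and Manchester \cite{KM} recently applied this principle to the continuity equation. Their interior flux feedback leads to the error dynamics
\begin{align}
\partial_te+\nabla\cdot(ue)=-\kappa\sigma e,
\label{eq:error}
\end{align}
with velocity field \(u\), gain \(\kappa\), and localization function \(\sigma\). The distinctive feature of \eqref{eq:error} is compression, which amplifies the \(L^2\) norm and must be dominated by the damping. In the sufficient condition of \cite{KM}, a smaller active region calls for a larger gain, and the optimal design of the region is left open.

Compression has a second effect, however. It gathers many characteristics into a small volume, where they can all be damped at once. We ask which effect prevails: \emph{for a given gain, decay rate, and overshoot, how small can the active region be, and does compression make it larger or smaller?}

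Optimal placement has mostly been studied for waves. The location of a damper on a string is treated in \cite{HH}, the mean time that rays spend in a region in \cite{HHu}, and the absence of a gap between sets and densities, for a spectral observability criterion, in \cite{PTZ}. Stabilization with a prescribed overshoot was studied for finite-dimensional systems in \cite{HPW}. For degenerate waves, the recent work \cite{GYSZ} maximizes the decay rate at fixed overshoot and total damping. It proves existence of an optimizer and derives optimality conditions for a finite-time version. For advection equations, actuator locations are compared through Gramians in \cite{VRD}. To our knowledge, the optimal value for compressible transport has not been determined before.

Several of our tools have precedents. The minimax argument follows the duality between auxiliary functions and invariant measures in \cite{TGD}; see also \cite{Furtat} for the optimization of weighted divergences. The criterion for zero volume is related to \cite[Lemma 1]{AB}, by which a map has no absolutely continuous invariant probability if and only if its iterates send nearly all of the volume into small sets. Our explicit region adapts the rule of buying fuel where it is cheapest \cite{KMM}. Lemma \ref{lem:volume} is in the spirit of the volume lemma of \cite{BR} and of the analysis of gradient flows in \cite{DR}.

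Our results concern steady \(C^1\) fields, errors supported in a compact forward-invariant set \(K\), and the specification \(\|e(t)\|^2\le Me^{-\alpha t}\|e_0\|^2\). We normalize \(0\le\sigma\le1\) and assume that \(\sigma\equiv1\) meets the specification with a margin. First, we give an exact formula for the infimal volume \(\V(M)\) of the active region. If \(\nabla\cdot u\neq0\) a.e., we also identify the unique \(\sigma\) of least integral. Second, we answer the question on compression. If the zeros of \(u\) form a null set and \(2\kappa>\alpha+\max_K(\nabla\cdot u)_-\), then for all \(M>1\),
\[
\V(M)\le\frac1{2\kappa}\Bigl(\alpha|K|+\frac1M\int_K(\nabla\cdot u)_-\,dx\Bigr).
\]
As \(M\to\infty\), every such field that is compressible needs strictly less volume than an incompressible one. Third, for gradient-like Morse--Smale fields with equilibria interior to \(K\), we prove \(\V(M)=M^{-1/\beta+o(1)}\), where \(\beta\) is explicit and independent of \(\kappa\).

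Section \ref{sec:setting} states the design problem and Section \ref{sec:dual} solves it by duality. Section \ref{sec:compression} examines the role of compression, Section \ref{sec:power} proves the power law, and Section \ref{sec:example} contains the examples.

\paragraph*{Notation}
The Lebesgue measure of a set is \(|A|\), the total variation of a measure is \(\|\mu\|\), and \(f_\pm:=\max\{\pm f,0\}\). Densities and measures on \(K\) are extended by zero to \(\R^m\), and a density \(h\) is identified with \(h\,dx\). The constants \(c,C>0\) may change from line to line.

\section{Problem Setting}\label{sec:setting}
This section fixes the hypotheses and rewrites the performance requirement along characteristics.

\begin{assumption}\label{ass:u}
The domain \(\Omega\subset\R^m\) is bounded and of class \(C^2\). The field \(u\in C^1_c(\R^m;\R^m)\) is independent of time and tangent to \(\partial\Omega\), and \(X_t\) denotes its flow. The nonempty compact set \(K\subset\overline\Omega\) is the closure of its interior, and \(X_t(K)\subset K\) for \(t\ge0\).
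\end{assumption}

The choice \(K=\overline\Omega\) is the global problem, and smaller sets correspond to the support-restricted problem of \cite{KM}. We fix a gain \(\kappa>0\) and a rate \(\alpha>0\), and write
\begin{gather*}
b:=\nabla\cdot u,\qquad g:=\alpha-b,\qquad k:=2\kappa,\\
Z:=\{x\in K:u(x)=0\},\qquad K':=K\setminus Z.
\end{gather*}
The Jacobian of the flow is \(J_t(x)=\exp\int_0^tb(X_sx)\,ds\).

\begin{definition}
Let \(1\le M<\infty\). A Borel function \(\sigma\) with values in \([0,1]\) is \(M\)-admissible if the solutions of \eqref{eq:error} satisfy
\begin{align}
\|e(t)\|_{L^2(\Omega)}^2\le Me^{-\alpha t}\|e_0\|_{L^2(\Omega)}^2,\qquad t\ge0,
\label{eq:spec}
\end{align}
whenever \(e_0\) vanishes outside \(K\). It is \(\infty\)-admissible if it is \(M\)-admissible for some finite \(M\).
\end{definition}

We call \(M\) the overshoot and put \(L:=\log M\). The method of characteristics gives \cite[Sec.~II]{KM}
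\[
\|e(t)\|_{L^2(\Omega)}^2=\int_Ke_0(x)^2e^{-\int_0^t(b+k\sigma)(X_sx)ds}\,dx.
\]
Hence, for finite \(M\), admissibility means that for a.e. \(x\in K\),
\begin{align}
\int_0^t(g-k\sigma)(X_sx)\,ds\le L\qquad\text{for all }t\ge0.
\label{eq:adm}
\end{align}

\begin{assumption}\label{ass:gain}
There are \(\delta>0\) and \(M_0=e^{L_0}\ge1\) such that
\begin{align}
\int_0^t(g-k+\delta)(X_sx)\,ds\le L_0,\qquad x\in K,\ t\ge0.
\label{eq:gain}
\end{align}
\end{assumption}

\begin{remark}
Condition \eqref{eq:gain} says that \(\sigma\equiv1\) achieves the rate \(\alpha+\delta\) with overshoot \(M_0\). Apart from the margin \(\delta\), it is necessary for an admissible \(\sigma\) to exist. It holds with \(M_0=1\) if
\begin{align}
2\kappa>\alpha+\max_Kb_-.
\label{eq:pointwise}
\end{align}
As \(\alpha\to0\), this becomes the asymptotic gain condition of \cite{KM}.
\end{remark}

Both assumptions are in force for the rest of the paper.

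\paragraph*{Design objective}
For \(M_0<M\le\infty\), determine the least active volume
\[
\V(M):=\inf\bigl\{|K\cap\{\sigma>0\}|:\sigma\text{ is \(M\)-admissible}\bigr\}.
\]
Clearly, \(\V(M)\) decreases to \(\V(\infty)\) as \(M\to\infty\).

\begin{remark}\label{rem:Z}
Since \(b=0\) a.e. on \(Z\), condition \eqref{eq:adm} forces \(\sigma\ge\alpha/k\) a.e. on \(Z\). Thus, every active region contains the stagnation set up to a null set. Note also that \(\V\) measures only the damping region. The feedforward term and the flux realization of \cite{KM} do not enter \eqref{eq:error}.
\end{remark}

\section{Duality and the Least Active Volume}\label{sec:dual}
We compute \(\V(M)\) by means of two lemmas. The first turns densities into lower bounds, and the second turns localization functions of small integral into regions of small volume.

\subsection{Almost Invariant Measures}
For a finite nonnegative measure \(\mu\) on \(K\), let \(\mu_t\) be its image under \(X_t\), and define
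\[
N(\mu):=\sup\Bigl\{-\int u\cdot\nabla\phi\,d\mu:\phi\in C^1(\R^m;[0,1])\Bigr\}.
\]
Equivalently, \(N(\mu)=\frac12\|\nabla\cdot(u\mu)\|\), with the divergence taken in distributions on \(\R^m\). We write \(\mu=h+\mu^s\) for the Lebesgue decomposition with respect to \(dx|_{K'}\).

\begin{lemma}\label{lem:N}
The following statements hold.

(a) \(N(\mu)=\sup_{t>0}\frac{\|\mu_t-\mu\|}{2t}=\lim_{t\downarrow0}\frac{\|\mu_t-\mu\|}{2t}\).

(b) \(N(\mu)=N(h)+N(\mu^s)\).

(c) Let \(f\) be a bounded Borel function such that \(\int_0^tf(X_sx)ds\le\Lambda<\infty\) for a.e. \(x\in K\) and all \(t\ge0\). Let \(N(\mu)<\infty\). If \(\mu\) is absolutely continuous, or if \(f\) is continuous, then \(\int f\,d\mu\le\Lambda N(\mu)\).
\end{lemma}

\begin{proof}
For \(\phi\in C^1(\R^m;[0,1])\),
\[
\int\phi\,d(\mu-\mu_t)=-\int_0^t\!\!\int u\cdot\nabla(\phi\circ X_s)\,d\mu\,ds\le tN(\mu).
\]
Since \(\mu-\mu_t\) has zero mass, the supremum of the left side over \(\phi\) is \(\frac12\|\mu-\mu_t\|\). Dividing by \(t\) and letting \(t\downarrow0\) with \(\phi\) fixed also gives \(\liminf\|\mu-\mu_t\|/(2t)\ge N(\mu)\). This proves (a).

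The flow fixes \(Z\), maps \(K'\) into itself, and preserves null sets. Hence, \(h_t-h\) and \(\mu_t^s-\mu^s\) are mutually singular, and (b) follows from (a).

For (c), set \(\phi(x):=\sup_{t\ge0}\int_0^tf(X_sx)ds\). Then \(0\le\phi\le\Lambda\) a.e. on \(K\), and everywhere on \(K\) if \(f\) is continuous. Moreover, \(\int_0^tf(X_sx)ds\le\phi(x)-\phi(X_tx)\). Integration yields
\[
\frac1t\int_0^t\!\!\int f\,d\mu_s\,ds\le\frac1t\int\phi\,d(\mu-\mu_t)\le\Lambda N(\mu).
\]
In both cases \(s\mapsto\int f\,d\mu_s\) is continuous, and we let \(t\downarrow0\).
\end{proof}

\subsection{From Localization Functions to Active Regions}
Where \(u\ne0\), a fractional value of \(\sigma\) can be imitated by thin stripes transverse to the flow.

\begin{lemma}\label{lem:stripes}
Let \(\sigma\in C(K;[0,1])\) and \(\eta>0\). There are \(\sigma_n\in C^\infty(\R^m;[0,1])\) and \(C>0\) such that
\begin{gather*}
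\limsup_{n\to\infty}|K\cap\supp\sigma_n|\le|Z|+\int_{K'}\sigma\,dx+\eta,\\
\int_0^t(\sigma-\sigma_n)(X_sx)\,ds\le\frac{C(1+t)}n,\qquad x\in K,\ t\ge0.
\end{gather*}
\end{lemma}

\begin{proof}
Let \(\varepsilon>0\). By inner regularity, there are finitely many disjoint compact sets \(Q_j\subset K'\) with \(|K'\setminus\bigcup Q_j|<\varepsilon\) such that, on \(Q_j\), the oscillation of \(\sigma\) is less than \(\varepsilon\) and some component \(u_{i(j)}\) does not vanish. Put \(s_j:=\min\{1,\min_{Q_j}\sigma+\varepsilon\}\). Choose \(\chi_j\in C_c^\infty(\R^m;[0,1])\), equal to \(1\) near \(Q_j\) and with disjoint supports, such that \(u_{i(j)}\ne0\) on \(\supp\chi_j\) and \(\sigma\le s_j\) on \(K\cap\supp\chi_j\).

Let \(\omega_j:\R\to[0,1]\) be smooth and \(1\)-periodic, with mean \(s_j\) and with support of measure at most \(s_j+\varepsilon\) per period. Let \(\Psi_j\) be a periodic primitive of \(s_j-\omega_j\). Define
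\begin{align*}
\sigma_n&:=1-\sum_j\chi_j+\sum_j\chi_j\,\omega_j(nx_{i(j)}),\\
\zeta_n&:=\frac1n\sum_j\frac{\chi_j}{u_{i(j)}}\Psi_j(nx_{i(j)}).
\end{align*}
On \(K\), we have \(|\zeta_n|\le C/n\) and
\[
\sigma-\sigma_n\le\sum_j\chi_j\bigl(s_j-\omega_j(nx_{i(j)})\bigr)\le u\cdot\nabla\zeta_n+\frac Cn.
\]
Integration along a characteristic gives the second estimate. By periodic averaging,
\[
\limsup_n|Q_j\cap\supp\sigma_n|\le\int_{Q_j}\sigma\,dx+2\varepsilon|Q_j|.
\]
The rest of \(K\) has measure less than \(|Z|+\varepsilon\), so the first estimate holds for small \(\varepsilon\).
\end{proof}

\subsection{The Exact Formula}
For \(0\le h\in L^1(K')\), define the concave functional
\begin{align}
\cJ_M(h):=\int_{K'}\Bigl(\frac{gh}k-(h-1)_+\Bigr)dx-\frac LkN(h).
\label{eq:dual}
\end{align}
When \(M=\infty\), we use the convention \(\infty\cdot0=0\).

\begin{theorem}\label{thm:dual}
Under Assumptions \ref{ass:u} and \ref{ass:gain}, for every \(M\in(M_0,\infty]\),
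\begin{align}
\V(M)=|Z|+\max_{0\le h\in L^1(K')}\cJ_M(h).
\label{eq:formula}
\end{align}
The same value is the infimum of \(|K\cap\supp\sigma|\) over smooth \(M\)-admissible functions.
\end{theorem}

\begin{proof}
\emph{Step 1: Lower bound.} Let \(\sigma\) be \(M\)-admissible and \(\cJ_M(h)>-\infty\). Lemma \ref{lem:N}(c) and \eqref{eq:adm} give
\begin{align}
\int(g-k\sigma)h\,dx\le LN(h).
\label{eq:weak1}
\end{align}
For \(M=\infty\), we use here that \(N(h)=0\) and that \(\sigma\) has some finite overshoot. Since \(0\le\sigma\le1\),
\begin{align}
\sigma\ge\sigma h-(h-1)_+.
\label{eq:weak2}
\end{align}
Therefore \(\int_{K'}\sigma\,dx\ge\cJ_M(h)\), and Remark \ref{rem:Z} yields \(\V(M)\ge|Z|+\cJ_M(h)\).

\emph{Step 2: Minimax.} Let \(\mathcal P\) be the convex set of pairs \((\sigma,\phi)\), where \(\sigma\in C(K;[0,1])\) and \(\phi\in C^1(\R^m)\) is bounded with \(0\le\phi\le L\). For a finite measure \(\mu\ge0\) on \(K\), put
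\[
\mathcal L(\sigma,\phi;\mu):=\int_{K'}\sigma\,dx+\frac1k\int(g+u\cdot\nabla\phi-k\sigma)\,d\mu
\]
and \(G(\mu):=\inf_{\mathcal P}\mathcal L\). Minimizing separately in \(\sigma\) and \(\phi\), we find
\[
G(\mu)=\frac1k\int g\,d\mu-\int(h-1)_+dx-\|\mu^s\|-\frac LkN(\mu).
\]
By \eqref{eq:gain} and Lemma \ref{lem:N}(c), every finite measure \(\nu\ge0\) on \(K\) satisfies
\begin{align}
\int(g-k)\,d\nu-LN(\nu)\le-\delta\|\nu\|.
\label{eq:coercive}
\end{align}
Taking \(\nu=\mu^s\) and using Lemma \ref{lem:N}(b), we get \(G(\mu)\le\cJ_M(h)=G(h)\). Taking \(\nu=\mu\), and \(\sigma\equiv1\) in \(\mathcal L\), we get \(G(\mu)\le|K'|-\delta\|\mu\|/k\). As an infimum of continuous functions, \(G\) is weak-\(*\) upper semicontinuous. It therefore attains a maximum \(\cJ^*\ge G(0)=0\), and \(\cJ^*=\max\cJ_M\).

The function \(\mathcal L\) is affine and continuous in \((\sigma,\phi)\) and in \(\mu\), and \(\{\mu\ge0:\|\mu\|\le R\}\) is convex and weak-\(*\) compact. The minimax theorem \cite{Sion} thus allows us to exchange the infimum over \(\mathcal P\) with the maximum over this set, which gives
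\[
\inf_{\mathcal P}\Bigl[\int_{K'}\sigma\,dx+\frac Rk\max_K(g+u\cdot\nabla\phi-k\sigma)_+\Bigr]\le\cJ^*.
\]
Since \(R\) is arbitrary, for each \(\varepsilon>0\) some \((\sigma,\phi)\in\mathcal P\) satisfies
\begin{align}
\int_{K'}\sigma\,dx\le\cJ^*+\varepsilon,\quad g+u\cdot\nabla\phi-k\sigma\le\varepsilon\ \text{on }K.
\label{eq:lyap}
\end{align}

\emph{Step 3: Upper bound.} Let \(0<\eta<1\), take \(\varepsilon:=\min\{\eta,\eta\delta/2\}\), and set \(\bar\sigma:=(1-\eta)\sigma+\eta\). We integrate the second inequality in \eqref{eq:lyap} along characteristics and combine it with \eqref{eq:gain} to obtain
\[
\int_0^t(g-k\bar\sigma)(X_sx)\,ds\le L_1-\frac{\eta\delta}2t,
\]
where \(L_1:=(1-\eta)\sup\phi+\eta L_0<L\). Hence, the functions \(\sigma_n\) that Lemma \ref{lem:stripes} associates with \(\bar\sigma\) are \(M\)-admissible for large \(n\). They satisfy
\[
\limsup_n|K\cap\supp\sigma_n|\le|Z|+\cJ^*+\eta(2+|K|),
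\]
and we let \(\eta\to0\).
\end{proof}

\begin{remark}
The second inequality in \eqref{eq:lyap} is the decay condition for the weighted energy with weight \(\exp\phi\), as used in \cite[Sec.~IV]{KM}. Thus, optimizing the weight together with \(\sigma\) is a linear program that yields the exact value of \(\V(M)\).
\end{remark}

\subsection{The Optimal Localization Function}
A maximizer of \eqref{eq:dual} also shows where the damping should be placed.

\begin{proposition}\label{prop:profile}
Let \(M_0<M<\infty\) and suppose that \(b\ne0\) a.e. on \(K\). Then exactly one \(M\)-admissible function on \(K\), up to null sets, minimizes \(\int_K\sigma\,dx\), and the minimum is \(\V(M)\). For any maximizer \(h\) of \(\cJ_M\), this function is
\[
\sigma^*=\begin{cases}1&\text{where }h>1,\\ (\alpha-\nabla\cdot u)/(2\kappa)&\text{where }h=1,\\ 0&\text{where }h<1.\end{cases}
\]
\end{proposition}

\begin{proof}
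Here \(|Z|=0\). Testing \eqref{eq:adm} against nonnegative \(L^1\) functions shows that the admissible set is weak-\(*\) compact in \(L^\infty(K)\), so a minimizer \(\sigma\) exists. By the preceding proof, its integral is \(\cJ^*=\V(M)\), and equality holds in \eqref{eq:weak1} and a.e. in \eqref{eq:weak2}. The latter determines \(\sigma\) on \(\{h\ne1\}\).

To treat \(\{h=1\}\), we argue along characteristics. A property that holds at \(X_tx\) for a.e. \((t,x)\in(0,\infty)\times K\) holds a.e. on \(K\), because \(|K\setminus X_t(K)|\to0\) as \(t\downarrow0\). Let
\[
\phi(x):=\sup_{t\ge0}\int_0^t(g-k\sigma)(X_sx)\,ds.
\]
Along a.e. characteristic, \(\phi\) takes values in \([0,L]\) and is Lipschitz with a uniform constant. Its derivative \(\dot\phi\) along the flow satisfies \(g-k\sigma\le-\dot\phi\). By Lemma \ref{lem:N}(c), \(-\int\dot\phi h\,dx\le LN(h)\). Equality in \eqref{eq:weak1} therefore implies
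\begin{align}
(g-k\sigma+\dot\phi)h=0\ \text{a.e.},\quad-\int\dot\phi h\,dx=LN(h).
\label{eq:slack}
\end{align}

Put \(q:=\phi(L-\phi)\). For \(\zeta\in C_c^1(\R^m)\) and small \(|\varepsilon|\), the function \(\phi+\varepsilon\zeta q\) also takes values in \([0,L]\). Applying Lemma \ref{lem:N}(c) to minus its derivative and comparing with \eqref{eq:slack}, we obtain
\[
\int h\,(q\,u\cdot\nabla\zeta+\dot q\,\zeta)\,dx=0.
\]
With the test functions \(\zeta\circ X_{-s}\), this gives
\[
(hq)(X_tx)J_t(x)=(hq)(x)+\int_0^t(h\dot q)(X_sx)J_s(x)\,ds
\]
for a.e. \((t,x)\). On the other hand, \(t\mapsto q(X_tx)J_t(x)\) has derivative \((\dot q+bq)(X_tx)J_t(x)\). Two absolutely continuous functions have equal derivatives a.e. on the set where they agree. Hence, \(bq=0\) a.e. on \(\{h=1\}\). Almost everywhere on this set, we thus have \(\phi\in\{0,L\}\), so \(\dot\phi=0\), and \eqref{eq:slack} yields \(k\sigma=g\).
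\end{proof}

\section{The Effect of Compression}\label{sec:compression}
We now use \eqref{eq:formula} to compare the two effects of compression. The first result bounds the volume that compression can add.

\begin{theorem}\label{thm:bound}
If \eqref{eq:pointwise} holds, then for \(1<M<\infty\),
\begin{align}
\V(M)\le|Z|+\frac1{2\kappa}\Bigl(\alpha|K'|+\frac1M\int_K(\nabla\cdot u)_-\,dx\Bigr).
\label{eq:bound}
\end{align}
\end{theorem}

\begin{proof}
Let \(H(r):=\int_0^r\min\{L,(\log Ms)_+\}ds\). Then \(0\le H'\le L\) and
\[
rH'(r)-H(r)=\min\{r,1\}-\min\{r,1/M\}.
\]
For \(0\le h\in L^1(K')\) with \(N(h)<\infty\), Lemma \ref{lem:N}(a) gives
\[
\int\bigl(H(h_t)-H(h)\bigr)dx\le L\int(h_t-h)_+dx\le tLN(h).
\]
We have \(\int H(h_t)dx=\int H(h/J_t)J_t\,dx\), and we may differentiate at \(t=0\) because \(rH'-H\) is bounded. It follows that
\[
-\int b\,\bigl(\min\{h,1\}-\min\{h,1/M\}\bigr)dx\le LN(h).
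\]
Since \(g\le k\) on \(K\), we conclude that
\begin{align*}
k\cJ_M(h)&\le\int(\alpha-b)\min\{h,1\}\,dx-LN(h)\\
&\le\alpha|K'|-\int b\min\{h,1/M\}\,dx.
\end{align*}
Now \eqref{eq:bound} follows from Theorem \ref{thm:dual} with \(M_0=1\).
\end{proof}

When the overshoot is free, the amplification term disappears altogether.

\begin{theorem}\label{thm:free}
Under Assumptions \ref{ass:u} and \ref{ass:gain},
\begin{align}
\V(\infty)=|Z|+\max_h\int_{K'}\Bigl(\frac{\alpha}{2\kappa}h-(h-1)_+\Bigr)dx,
\label{eq:free}
\end{align}
where \(h\) ranges over the nonnegative functions in \(L^1(K')\) with \(\nabla\cdot(hu)=0\) in \(\R^m\). Moreover:

(a) \(\V(\infty)=0\) if and only if \(K\) carries no absolutely continuous invariant probability measure.

(b) \(\V(\infty)\le|Z|+\frac\alpha{2\kappa}|K'|\), with equality if and only if \(\nabla\cdot u\equiv0\) on \(K\).
\end{theorem}

\begin{proof}
By Lemma \ref{lem:N}(a), \(N(h)=0\) means that \(h\) is invariant, i.e., \((h\circ X_t)J_t=h\). Let \(v_n\) be the truncation of \(\log h\) to \([-n,n]\). By invariance, \(\int(v_n-v_n\circ X_1)h\,dx=0\). On \(\{h>0\}\), the difference \(v_n-v_n\circ X_1\) tends to \(\log J_1\) and is dominated by \(|\log J_1|\). Hence,
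\[
\int bh\,dx=\int h\log J_1\,dx=0,
\]
and \eqref{eq:formula} becomes \eqref{eq:free}.

If \(|Z|>0\), normalized Lebesgue measure on \(Z\) is invariant and \(\V(\infty)>0\). If \(h\ne0\) is an invariant density on \(K'\), the integral in \eqref{eq:free} evaluated at \(sh\) is
\[
s\int\Bigl(\frac\alpha kh-(h-1/s)_+\Bigr)dx,
\]
which is positive for small \(s>0\). In the remaining case \(\V(\infty)=0\). This proves (a).

Since \(|X_t(K)|\le|K|\), for each \(t\) there is \(x\in K\) with \(J_t(x)\le1\). Hence, \eqref{eq:gain} implies \(\alpha<k\). The integrand in \eqref{eq:free} is then at most \(\alpha/k\), with equality only at \(h=1\). So the bound in (b) holds, with equality exactly when \(\mathbf 1_{K'}\) is invariant. As \(X_t(K')\subset K'\), this means \(J_t=1\) a.e. on \(K'\) for all \(t\ge0\). Since \(b\) is continuous and vanishes a.e. on \(Z\), this is equivalent to \(b\equiv0\) on \(K\).
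\end{proof}

\begin{remark}
Let \(|Z|=0\). Letting \(\alpha\to0\) in (b) shows that any gain that stabilizes exponentially with \(\sigma\equiv1\) also does so with regions of arbitrarily small volume. If there is no invariant density, then by (a) such regions achieve every rate below that of \(\sigma\equiv1\). They are paid for only in overshoot.
\end{remark}

\section{Volume Versus Overshoot for Gradient-Like Fields}\label{sec:power}
We next determine how much overshoot a small region costs. The fields considered include the potential fields \(u=-a\nabla\Phi\) proposed in \cite{KM}, provided they are nondegenerate in the following sense.

\begin{assumption}\label{ass:MS}
The zeros \(p_1,\dots,p_d\) of \(u\) in \(K\) are hyperbolic and interior to \(K\). There is \(\Phi\in C^1(\R^m)\) with \(u\cdot\nabla\Phi<0\) on \(K'\). The unstable and stable manifolds \(W^u(p_i)\) and \(W^s(p_j)\) are transverse for all \(i,j\).
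\end{assumption}

Let \(\lambda_i^\pm:=\sum(\operatorname{Re}z)_\pm\), where \(z\) runs over the eigenvalues of \(Du(p_i)\) with multiplicity. Put \(b_i:=b(p_i)=\lambda_i^+-\lambda_i^-\) and \(g_i:=\alpha-b_i\). We write \(i\to j\) if \(i\ne j\) and some orbit runs from \(p_i\) to \(p_j\). Define
\begin{align}
\beta_i:=\frac{\alpha-b_i}{\max\{\lambda_i^+,\lambda_i^-\}},\qquad
\beta_{ij}:=\frac{\alpha(b_i-b_j)}{\lambda_i^+\lambda_j^--\lambda_i^-\lambda_j^+},
\label{eq:beta}
\end{align}
the latter only for pairs with \(i\to j\) and \(b_i>0>b_j\). For these pairs, the denominator equals \(\lambda_i^+|b_j|+\lambda_j^+b_i>0\). Let \(\beta\) be the largest of all the numbers in \eqref{eq:beta}. A minimum point of \(\Phi\) on \(K\) is a sink, so \(\beta>1\).

\begin{theorem}\label{thm:power}
Under Assumptions \ref{ass:u}, \ref{ass:gain}, and \ref{ass:MS},
\[
\lim_{M\to\infty}\frac{\log\V(M)}{\log M}=-\frac1\beta.
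\]
\end{theorem}

\begin{remark}
Equivalently, the least overshoot attainable with a region of volume \(v\) is \(v^{-\beta+o(1)}\) as \(v\to0\). Raising the gain does not change the exponent. The number \(\beta_i\) comes from errors that linger near \(p_i\). The number \(\beta_{ij}\) comes from errors that first expand near \(p_i\) and are then compressed back to their original volume near \(p_j\).
\end{remark}

We use the following standard consequences of Assumption \ref{ass:MS}; see \cite{PdM}. Every orbit in \(K\) converges to some \(p_i\), and the relation \(\to\) is transitive by the inclination lemma. Given neighborhoods \(U_i\) of the \(p_i\), the decrease of \(\Phi\) bounds uniformly the time that an orbit in \(K\) spends outside \(\bigcup U_i\). If the \(U_i\) are small, an orbit can visit \(U_i\) and later \(U_j\), \(j\ne i\), only if \(i\to j\). Indeed, as the neighborhoods shrink, such orbit segments accumulate on a chain of connecting orbits from \(p_i\) to \(p_j\).

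\subsection{An Explicit Active Region}
Damping a characteristic takes the least volume where its Jacobian is smallest. We therefore activate a point only if damping all the more compressed points of some orbit segment through it would still use up the allowed overshoot. Let \(V_M\) be the set of points \(X_\tau y\), with \(y\in K\), for which some \(T\ge\tau\ge0\) satisfies
\begin{align}
\int_0^Tg(X_sy)\,ds-k\bigl|\{s\in[0,T]:J_s(y)<J_\tau(y)\}\bigr|\ge L.
\label{eq:region}
\end{align}
The left side is upper semicontinuous in \((y,\tau,T)\), so \(V_M\) is a countable union of compact sets. The next result does not need Assumption \ref{ass:MS}.

\begin{proposition}\label{prop:region}
For \(M_0\le M<\infty\), the indicator function of \(V_M\) is \(M\)-admissible.
\end{proposition}

\begin{proof}
Suppose that \(\int_0^T(g-k\mathbf 1_{V_M})(X_sy)ds=L+k\varepsilon\) for some \(y\in K\) and \(\varepsilon>0\). By \eqref{eq:gain}, the set \(E:=\{s\in[0,T]:X_sy\notin V_M\}\) is nonempty. There is \(\tau\in E\) with
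\[
|\{s\in E:J_s(y)<J_\tau(y)\}|\le\varepsilon.
\]
Indeed, we take a minimizer of \(J_s(y)\) over \(E\) if there is one. Otherwise, these sets decrease to the empty set along a minimizing sequence. For this \(\tau\), inequality \eqref{eq:region} holds. Thus \(X_\tau y\in V_M\), which contradicts \(\tau\in E\).
\end{proof}

\subsection{Volume of Lingering Characteristics}

\begin{lemma}\label{lem:volume}
Suppose Assumption \ref{ass:MS} holds.

(a) If \(\psi\) is bounded and continuous on \(\R^m\) and \(\psi(p_i)<\lambda_i^+\) for all \(i\), then
\[
F(y):=\sup_{T\ge0}\exp\int_0^T\psi(X_sy)\,ds
\]
is integrable on \(K\).

(b) Let \(\eta>0\), and let \(U_i\subset K\) be neighborhoods of the \(p_i\). There are \(c,n_0>0\) such that the following holds for all large integers \(n_1,n_2\). The points whose orbit lies in \(U_i\) during \([0,n_1]\) have volume at least \(ce^{-(\lambda_i^++\eta)n_1}\). If \(i\to j\), those whose orbit also lies in \(U_j\) during \([n_1+n_0,n_1+n_0+n_2]\) have volume at least \(ce^{-(\lambda_i^++\eta)n_1-(\lambda_j^++\eta)n_2}\).
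\end{lemma}

\begin{proof}
\emph{Step 1: Local facts.} We recall the graph transform at a hyperbolic fixed point \cite[Sec.~6.2]{KH}, \cite[Ch.~2]{PdM}. Given \(\eta>0\), the point \(p_i\) has arbitrarily small neighborhoods \(P_i=B^u\times B^s\), products of closed balls in a \(C^1\) chart \((x^u,x^s)\) that flattens the local invariant manifolds, with the following properties. Let \(\cG_i\) be the family of graphs of \(C^1\) maps \(B^u\to B^s\) of slope at most \(1\).
\begin{itemize}
\item[(i)] The map \(\Gamma D:=X_1(D)\cap P_i\) sends \(\cG_i\) into itself, and \(\Gamma^nD\to B^u\times\{0\}\) in \(C^1\), uniformly in \(D\in\cG_i\).
\item[(ii)] The Jacobian of \(X_n\) along \(D\), at points mapped into \(\Gamma^nD\), lies between \(C^{-1}e^{(\lambda_i^+-\eta)n}\) and \(Ce^{(\lambda_i^++\eta)n}\).
\item[(iii)] On \(P_i\), the map \(X_1\) does not increase \(|x^s|\) and multiplies \(|x^u|\) by a factor in a fixed interval \([a_1,a_2]\subset(1,\infty)\).
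\end{itemize}
Integrals over graphs refer to surface measure. At a sink, the graphs are points and carry counting measure.

\emph{Step 2: Passage to the next equilibrium.} Let a \(C^1\) submanifold \(\Sigma\), possibly open in \(\R^m\), meet \(W^s(p_j)\) transversely at \(y\). We claim that there are \(n_0\), \(C\), and a neighborhood \(O\) of \(y\) such that
\begin{align}
\int_{D\cap O}w\circ X_{n_0}&\le C\sup_{D'\in\cG_j}\int_{D'}w,\label{eq:up}\\
\int_Dw\circ X_{n_0}&\ge C^{-1}\inf_{D'\in\cG_j}\int_{D'}w,\label{eq:low}
\end{align}
for all Borel \(w\ge0\) and all \(D\) that are sufficiently \(C^1\)-close to \(\Sigma\) in a fixed neighborhood of \(y\).

To see this, take a small disk \(\Delta\subset\Sigma\) through \(y\), of dimension \(\dim W^u(p_j)\) and transverse to \(W^s(p_j)\). For any large \(n_0\), the point \(X_{n_0}y\) is interior to \(P_j\) and has \(x^u=0\). By the inclination lemma, \(X_{n_0}(\Delta)\) contains a graph through this point, over a neighborhood of \(B^u\), with slope less than \(1/2\) and values in the interior of \(B^s\). Containing such a graph is a \(C^1\)-open property. Foliate a neighborhood of \(\Delta\) in \(\Sigma\) by parallel disks, and carry the foliation over to \(D\). The image under \(X_{n_0}\) of each leaf then contains a member of \(\cG_j\), and these members cover \(X_{n_0}(D\cap O)\) if \(O\) is small. Since \(n_0\) is fixed, all Jacobians involved are bounded above and below, and Fubini's theorem gives \eqref{eq:up} and \eqref{eq:low}.

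\emph{Step 3: Proof of (a).} Choose \(\eta\) and the boxes so that \(\psi\le\lambda_i^+-2\eta\) on \(\bigcup_{0\le t\le1}X_t(P_i)\), and \(2\eta<\lambda_i^+\) unless \(p_i\) is a sink. We show by induction on \(\Phi(p_i)\) that, for some \(\rho_i>0\),
\begin{align}
\sup_{D\in\cG_i}\int_{D\cap\{|x^u|<\rho_i\}}F<\infty.
\label{eq:induction}
\end{align}
At a sink, \(F=1\) on \(P_i\). Otherwise, let \(r\) be the radius of \(B^u\), and set
\[
S:=\{x\in P_i:r/(2a_2)\le|x^u|\le r/2\}.
\]
Each \(y\in S\cap\{x^s=0\}\) belongs to some \(W^s(p_j)\) with \(\Phi(p_j)<\Phi(p_i)\). We apply \eqref{eq:up} with \(\Sigma=B^u\times\{0\}\) and \(w=F\mathbf 1_{P_j\cap\{|x^u|<\rho_j\}}\), shrinking \(O\) so that \(X_{n_0}(O)\subset P_j\cap\{|x^u|<\rho_j\}\). Since \(F\le e^{n_0\|\psi\|_\infty}F\circ X_{n_0}\), the induction hypothesis bounds \(\int_{D\cap O}F\) for all \(D\) close to \(\Sigma\). By compactness and (i), there is \(n_*\) such that
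\[
\int_{S\cap\Gamma^nD}F\le C,\qquad n\ge n_*,\quad D\in\cG_i.
\]
By (iii), if \(\rho_i\) is small, every \(x\in D\) with \(0<|x^u|<\rho_i\) satisfies \(X_nx\in S\cap\Gamma^nD\) for some \(n\ge n_*\). For this \(n\), we have \(F(x)\le e^{(\lambda_i^+-2\eta)n}F(X_nx)\). By (ii), the integral in \eqref{eq:induction} is at most \(C\sum_ne^{-\eta n}\), which completes the induction.

Finally, \eqref{eq:up} with \(\Sigma=D=\R^m\) shows in the same way that \(F\) is integrable near each point of \(K\). Compactness gives (a).

\emph{Step 4: Proof of (b).} Choose the boxes so that \(X_t(P_i)\subset U_i\) for \(0\le t\le1\). Let \(E_i^n\) be the set of points whose iterates under \(X_1\) stay in \(P_i\) up to step \(n\). By (i) and (ii), \(E_i^n\) meets every graph in \(\cG_i\) in measure at least \(ce^{-(\lambda_i^++\eta)n}\). Integration over the graphs \(x^s=\mathrm{const}\) proves the first claim.

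If \(i\to j\), choose \(y\in W^s(p_j)\) in the interior of \(P_i\) with \(x^s=0\). For \(D\in\cG_i\) and large \(n_1\), property (i) allows us to apply \eqref{eq:low} to \(\Gamma^{n_1}D\), with \(w\) the indicator of \(E_j^{n_2}\). We pull the resulting set back to \(D\) using (ii), and integrate again over the graphs \(x^s=\mathrm{const}\).
\end{proof}

\subsection{Proof of the Power Law}

\begin{proof}[Proof of Theorem \ref{thm:power}]
\emph{Step 1: Lower bound.} Let \(\sigma\) be \(M\)-admissible, and let \(A\subset K\) be a Borel set on which \(\int_0^Tg(X_sx)ds\ge L+1\). By \eqref{eq:adm}, \(k\int_0^T\sigma(X_sx)ds\ge1\) a.e. on \(A\). Therefore,
\begin{align}
T\int_K\sigma\,dx&\ge\int_0^T\!\!\int_A\sigma(X_sx)J_s(x)\,dx\,ds\notag\\
&\ge\frac1k\int_A\min_{0\le s\le T}J_s(x)\,dx.
\label{eq:tube}
\end{align}
Fix a small \(\eta>0\), and choose \(U_i\subset K\) on which \(|b-b_i|\le\eta\).

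If \(\beta=\beta_i\), then \(g_i>0\). Take the first set in Lemma \ref{lem:volume}(b) as \(A\), with \(T=n_1=\lceil(L+1)/(g_i-\eta)\rceil\). On \(A\), we have \(J_s\ge e^{-((b_i)_-+\eta)T}\) for \(s\le T\). Since \(\lambda_i^++(b_i)_-=\max\{\lambda_i^+,\lambda_i^-\}\), estimate \eqref{eq:tube} gives
\[
\V(M)\ge cT^{-1}e^{-(\max\{\lambda_i^+,\lambda_i^-\}+2\eta)T}.
\]

If \(\beta=\beta_{ij}\), take the second set, with \(n_1=\lceil z|b_j|\rceil\), \(n_2=\lceil zb_i\rceil\), and \(T=n_0+n_1+n_2\). Then \(b_in_1+b_jn_2\) is bounded in \(z\). Hence, on \(A\),
\begin{align*}
\int_0^Tg(X_sx)\,ds&\ge(\alpha-\eta)(b_i-b_j)z-C,\\
\min_{s\le T}\log J_s(x)&\ge-\eta(b_i-b_j)z-C.
\end{align*}
We choose \(z\) so that the first right-hand side equals \(L+1\). Then \eqref{eq:tube} gives
\[
\V(M)\ge cz^{-1}e^{-(\lambda_i^+|b_j|+\lambda_j^+b_i+2\eta(b_i-b_j))z}.
\]
In both cases, letting \(M\to\infty\) and then \(\eta\to0\) yields \(\liminf\log\V(M)/L\ge-1/\beta\).

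\emph{Step 2: Monotone multipliers.} Fix \(0<\gamma<1/\beta\), and set \(r_i:=\lambda_i^+-\gamma g_i-3\eta\). For small \(\eta\in(0,\gamma\delta/3)\), the inequalities \(\gamma\beta_i<1\) and \(\gamma\beta_{ij}<1\) give, respectively,
\begin{gather*}
r_i>\min\{0,b_i\}\quad\text{for all }i,\\
r_i/b_i>r_j/b_j\quad\text{if }i\to j\text{ and }b_i>0>b_j.
\end{gather*}
Let \(\theta_i\) be the maximum of \(0\) and of the numbers \(r_j/b_j\), taken over those \(j\) with \(b_j<0\) for which \(j=i\) or \(i\to j\). The two inequalities imply \(0\le\theta_i\le1\) and \(\theta_ib_i\le r_i\). By transitivity, \(\theta_i\ge\theta_j\) whenever \(i\to j\).

Evaluating \eqref{eq:gain} at \(p_i\) gives \(g_i-k\le-\delta\), and clearly \((b_i)_+\le\lambda_i^+\). Thus, both \(\gamma g_i+\theta_ib_i\) and \(\gamma(g_i-k)+(b_i)_+\) are at most \(\lambda_i^+-3\eta\). Choose a bounded continuous \(\psi\) with \(\psi(p_i)=\lambda_i^+-\eta\). On small neighborhoods \(U_i\) with disjoint closures, we then have
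\begin{align}
\max\{\gamma g+\theta_ib,\ \gamma(g-k)+b_+\}\le\psi-\eta.
\label{eq:psi}
\end{align}

\emph{Step 3: An estimate along one characteristic.} Let \((y,\tau,T)\) satisfy \eqref{eq:region}. Write \(\ell(s):=\log J_s(y)\) and \(\ell_*:=\ell(\tau)\), so that \(\ell(0)=0\) and \(\ell'(s)=b(X_sy)\). Let \(\theta(s)\) be the multiplier of the last neighborhood visited up to time \(s\), with \(\theta(s)=1\) before the first visit. If the \(U_i\) are small, \(\theta\) is nonincreasing.

All integrals below are over subsets of \([0,T]\). Put \(v:=(\ell-\ell_*)_+\ge0\). Since \(\theta\) is an average of indicators of intervals starting at \(0\),
\[
\int_{\{\ell\ge\ell_*\}}\theta\ell'\,ds=\int_0^T\theta v'\,ds\ge-v(0)=-(\ell_*)_-.
\]
Since \(\ell\) passes from \(0\) to \(\ell_*\), we also have \(\int_{\{\ell<\ell_*\}}(\ell')_+ds\ge(\ell_*)_+\). Adding these two inequalities to \(\gamma\) times \eqref{eq:region}, we get
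\begin{align*}
\ell_*+\gamma L&\le\int_{\{\ell\ge\ell_*\}}(\gamma g+\theta b)\,ds\\
&\quad+\int_{\{\ell<\ell_*\}}\bigl(\gamma(g-k)+b_+\bigr)ds,
\end{align*}
where \(g\) and \(b\) are evaluated at \(X_sy\). The time spent outside \(\bigcup U_i\) is uniformly bounded. By \eqref{eq:psi}, the right side is therefore at most \(C-\eta T+\int_0^T\psi(X_sy)ds\). With \(F\) as in Lemma \ref{lem:volume}(a),
\begin{align}
J_\tau(y)\le CM^{-\gamma}e^{-\eta\tau}F(y).
\label{eq:Jbound}
\end{align}

\emph{Step 4: Upper bound.} Let \(n:=\lfloor\tau\rfloor\) and \(y':=X_{\tau-n}y\in K\). Then \(X_\tau y=X_ny'\), \(J_n(y')\le CJ_\tau(y)\), and \(F(y)\le CF(y')\). By \eqref{eq:Jbound}, \(V_M\subset\bigcup_{n\ge0}X_n(Y_n)\), where
\[
Y_n:=\{y'\in K:J_n(y')\le CM^{-\gamma}e^{-\eta n}F(y')\}.
\]
Proposition \ref{prop:region} now gives
\[
\V(M)\le|V_M|\le\sum_n\int_{Y_n}J_n\,dx\le CM^{-\gamma}\int_KF\,dx.
\]
The last integral is finite by Lemma \ref{lem:volume}(a), and \(\gamma<1/\beta\) was arbitrary.
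\end{proof}

The proof also shows that the explicit regions \(V_M\) attain the optimal exponent.

\section{Illustrative Examples}\label{sec:example}

\subsection{A Radial Field}
We first solve the design problem for the example of \cite{KM}, in which \(u(x)=-x\) on \(K=\{x\in\R^2:|x|\le R_0\}\). Let \(2\kappa>\alpha+2\) and \(1<M<\infty\), and set \(T:=L/(\alpha+2)\) and \(r_*:=R_0e^{-T}\). Every characteristic enters the disk of radius \(r_*\) by time \(T\). Hence,
\[
\sigma^*=\frac{\alpha+2}{2\kappa}\mathbf 1_{\{|x|\le r_*\}}
\]
satisfies \eqref{eq:adm}. For \(h=\min\{1,r_*^2/|x|^2\}\) on \(K\), we compute \(\int h\,dx=\pi r_*^2(1+2T)\) and \(N(h)=2\pi r_*^2\). Thus \(\cJ_M(h)=\int\sigma^*dx\), so both \(h\) and \(\sigma^*\) are optimal, and
\begin{align}
\V(M)=\pi R_0^2\,\frac{\alpha+2}{2\kappa}\,M^{-2/(\alpha+2)}.
\label{eq:radial}
\end{align}
An active disk centered at the origin needs radius at least \(r_*\), whatever the gain. Its area exceeds \eqref{eq:radial} by the factor \(2\kappa/(\alpha+2)\). By the uniqueness in Proposition \ref{prop:profile}, no region attains \eqref{eq:radial}, although striped regions approach it.

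As \(\alpha\to0\), the ratio of \eqref{eq:radial} to the bound \eqref{eq:bound} tends to \(1\). By Theorem \ref{thm:free}(b), incompressible fields give equality in \eqref{eq:bound}. Hence, neither coefficient in that bound can be improved.

\subsection{A Double Well}
Let \(u(x)=(x_1-x_1^3,-x_2/2)\) on \(K=[-2,2]^2\), cut off inside a larger domain, and let \eqref{eq:pointwise} hold. The saddle at the origin has \(\lambda^+=1\) and \(\lambda^-=1/2\). It is connected to the sinks \((\pm1,0)\), which have \(\lambda^-=5/2\). The numbers \eqref{eq:beta} are \(\alpha-1/2\) for the saddle, \(1+2\alpha/5\) for the sinks, and \(6\alpha/5\) for the connections. Therefore,
\[
\beta=\begin{cases}1+2\alpha/5,&\alpha\le5/4,\\ 6\alpha/5,&\alpha\ge5/4.\end{cases}
\]
For \(\alpha>5/4\), the cost of a small region is set by the connecting orbits and is larger than any single equilibrium would predict.

\section{Conclusion}
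For steady velocity fields, and gains for which damping everywhere leaves a margin, we expressed the least active volume through a concave maximization problem. The amplification caused by compression can be absorbed entirely into the overshoot, and the volume that remains necessary is determined by the invariant densities of the flow. For gradient-like Morse--Smale fields with interior equilibria, we found the exact exponent that relates volume to overshoot.

The nearly optimal regions constructed here may be finely striped, so it would be useful to know how a perimeter constraint changes the answer. The exponent for flows with periodic or chaotic attractors, and the extension to time-dependent or density-dependent velocities, also remain open.

\end{document}
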